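# On a resolution-free estimator of the dependence measure ζ¹ and an oracle inequality for every copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence measure $\zeta^1(\boldsymbol X,Y)$ of Griessenberger, Junker and Trutschnig is usually estimated via a checkerboard whose resolution has to be chosen without knowing the copula. We construct a rank estimator which needs no resolution and selects no partition. For every dimension $d$ of $\boldsymbol X$ and every distribution with continuous marginals it is strongly consistent and fulfills a finite-sample oracle inequality. Its error is at most a constant times a bias–variance bound for the best adaptive dyadic checkerboard, evaluated at sample size $n\log n$ instead of $n$, up to $O(\log\log n/n)$ per cell and a remainder $O(n^{-2/5}\log n)$. The gain of $\log n$ cannot be improved.

If $d\ge3$, $Y$ is stochastically increasing in $\boldsymbol X$, and the copula of $\boldsymbol X$ has a bounded density or is positively regression dependent, the same estimator converges at rate $n^{-1/d}$ without any smoothness. This is optimal up to a logarithmic factor. For samples from stochastically increasing linkages with $d\ge3$ we determine the minimax rate exactly: it is $n^{-1/d}(\log n)^{-1+1/d}$.

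## 1 Introduction

Let $\boldsymbol X=(X_1,\dots,X_d)$ and $Y$ have continuous marginal distribution functions. Extending the bivariate measure of [21], Griessenberger, Junker and Trutschnig [8] quantify the dependence of $Y$ on $\boldsymbol X$ by a number $\zeta^1(\boldsymbol X,Y)\in[0,1]$. It is scale-invariant, characterizes both independence and complete dependence, and cannot decrease when predictors are added.

Their estimator aggregates the empirical copula to a checkerboard of resolution $\lfloor n^s\rfloor$ and is strongly consistent for $0<s<1/(2d)$. They ask for a resolution that works well whatever the dependence structure, and conjecture that $s=1/(d+1)$ is the best choice.

The balance between bias and noise, however, depends on the copula, and it may also vary over the unit cube and with the level of $Y$. Natural requirements for an estimator are therefore:

- **(R)** It is rank-based and takes values in $[0,1]$ (ranks).
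- **(U)** It is strongly consistent for every copula (universality).
- **(F)** Nothing has to be tuned to the copula (freedom from tuning).
- **(O)** For every copula it matches the error bound of the best checkerboard, even one with cells of varying size (oracle property).

Rates for checkerboard estimators are recent. For $d=1$ and kernels which are Lipschitz in the Wasserstein distance, Ansari and Wiesel [1] obtain $n^{-1/3}$, and Siburg [20] shows that this is sharp for their estimator. Dette and Han [6] study efficient estimation of regression-based dependence measures. Chatterjee's coefficient [5] needs no tuning because it estimates a *quadratic* functional of the conditional distributions, for which pairs of neighbours suffice. The absolute value in $\zeta^1$ is not a polynomial of any degree.

That polynomial approximation gains a logarithm for such functionals is known from Lepski, Nemirovski and Spokoiny [13], Cai and Low [4], and Jiao, Han and Weissman [12]. Hao and Orlitsky [11] obtain the gain distribution by distribution on a given finite alphabet. Han, Jiao and Mukherjee [10] obtain it adaptively over Besov balls in Gaussian white noise by selecting one global bandwidth. In classification, Scott and Nowak [19] adapt to all dyadic partitions by penalization, at a price of order $\sqrt{\mu(R)\log n/n}$ for a cell $R$ of probability $\mu(R)$.

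Our main result, Theorem 4.4, shows that one can adapt to all these partitions and still *gain* the logarithm. The price of a cell is $\sqrt{\mu(R)/(n\log n)}+\log\log n/n$, and approximation is measured by the gap between an upper and a lower sum for $\zeta^1$. No assumption on the copula is needed, and the constant does not depend on $d$.

The idea is to write $|x|$ as a sum of polynomials of geometrically growing degree and to estimate each of them from runs of neighbouring observations which are just long enough for it. All resolutions are thus used at once and none is selected. The telescoping is in the spirit of multilevel Monte Carlo [7].

We then consider responses which are stochastically increasing in $\boldsymbol X$, with no smoothness. For $d\ge3$ and predictors with a bounded copula density, the rate $n^{-1/d}$ can be deduced from empirical process bounds for upper sets (see [9]), using an estimator which relies on monotonicity. Our estimator reaches this rate without being told about monotonicity, and also does so for positively regression dependent predictors, which may be singular (Theorem 6.3). For samples from linkages we find the exact minimax rate, which is strictly faster (Theorem 7.3).

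Section 2 fixes notation and Section 3 constructs the polynomials. Section 4 introduces the estimator and proves the oracle inequality, which Section 5 applies to checkerboards. Section 6 treats monotone dependence and Section 7 optimality. Two technical proofs are deferred to Appendix A.

## 2 Notation and preliminaries

We write $\mathbb I=[0,1]$ and $\rho=d+1$, and let $\mathcal C^\rho$ denote the family of $\rho$-dimensional copulas. Passing to the copula scale, we assume $(\boldsymbol X,Y)\sim A\in\mathcal C^\rho$. Let $\mu$ be the law of $\boldsymbol X$ and $K_A$ the Markov kernel of $Y$ given $\boldsymbol X$. The copula $A$ is a *linkage* if $\mu$ is Lebesgue measure. By [8, Lemma 5.1],

$$\zeta^1(A)=3\int_0^1\mathbb E|f_y(\boldsymbol X)|\,dy,\qquad f_y(\boldsymbol x):=K_A(\boldsymbol x,[0,y])-y .$$

The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ depend only on $d$. Their values may change from line to line.

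For a Borel set $R$ with $\mu(R)>0$ let $a_y(R)$ and $\sigma_y(R)$ be the mean and the standard deviation of $f_y(\boldsymbol X)$ given $\boldsymbol X\in R$. Set

$$\Delta_y(R):=\sqrt{a_y(R)^2+\sigma_y(R)^2}-|a_y(R)| .$$

Dropping the arguments, and reading the minimum as $\sigma$ if $a=0$, we have

$$\tfrac13\min\{\sigma,\sigma^2/|a|\}\le\Delta\le\min\{\sigma,\sigma^2/|a|\}.\tag{1}$$

Sums over a finite partition $\mathcal P$ of $\mathbb I^d$ always run over the cells of positive mass. The *lower* and *upper sums* are

$$\underline\zeta(\mathcal P):=3\int_0^1\sum_{R\in\mathcal P}\mu(R)|a_y(R)|\,dy,\qquad
\overline\zeta(\mathcal P):=\underline\zeta(\mathcal P)+3\int_0^1\sum_{R\in\mathcal P}\mu(R)\Delta_y(R)\,dy .$$

Jensen's inequality gives $\underline\zeta(\mathcal P)\le\zeta^1(A)\le\overline\zeta(\mathcal P)$. The plug-in estimator on $\mathcal P$ replaces $\mu(R)a_y(R)$ in the lower sum by $n^{-1}\sum_i\mathbf 1_R(\boldsymbol X_i)(\mathbf 1\{Y_i\le y\}-y)$. Its mean absolute error is at most

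$$\overline\zeta(\mathcal P)-\underline\zeta(\mathcal P)+3\sum_{R\in\mathcal P}\sqrt{\mu(R)/n}.\tag{2}$$

This bias–variance bound is our benchmark.

We will repeatedly use that, for $u,v\ge0$ and integers $r\ge0$,

$$\sum_{k\in\mathbb Z}\min\{u2^k,v2^{-k}\}\le4\sqrt{uv},\qquad (eu/r)^r\le e^u.\tag{3}$$

Powers with exponent $r=0$ are read as $1$.

## 3 Polynomial bands and their polar forms

We first split the absolute value into polynomials, which we call *bands*. The construction is given in Appendix A.

**Lemma 3.1.** *There are polynomials $Q_1,Q_2,\dots$ with $\deg Q_k\le\nu_k:=2^{k+2}$ such that on $[-2,2]$*

$$\Big||x|-\sum_{j\le k}Q_j(x)\Big|\le C2^{-k},\qquad |Q_k|\le C2^{-k},\qquad |Q_k'|\le2,\qquad\int_{-2}^2|Q_k'|\le C2^{-k}.\tag{4}$$

*Moreover, for all $a,x\in[-1,1]$,*

$$|Q_k(x)-Q_k(a)-Q_k'(a)(x-a)|\le C(x-a)^2\min\{2^k,\,2^{-k}/a^2\}.\tag{5}$$

Let $e_r$ denote the $r$-th elementary symmetric polynomial. For $H(x)=\sum_rh_rx^r$ of degree at most $m$, the *polar form* (see [16]) is

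$$\mathcal B_mH(z_1,\dots,z_m):=\sum_rh_r\,e_r(z_1,\dots,z_m)\Big/\binom mr .$$

It is the only symmetric function which is affine in each argument and equals $H$ on the diagonal. In particular, $\mathbb E\,\mathcal B_mH(Z_1,\dots,Z_m)=H(\mathbb EZ_1)$ for bounded i.i.d. variables $Z_i$.

The next lemma shows that polar forms stay moderate for degrees somewhat beyond $\sqrt m$. A related bound appears in [22], and the estimate of $e_r$ in the proof follows an idea of Roos [17].

**Lemma 3.2.** *Suppose that $\deg H\le\nu$, where $\nu\geq1$, and that $|H|\le M$ on $[-2,2]$.*

1. *For $x\in[-1,1]$ and $r\ge0$ we have $|H^{(r)}(x)|/r!\le M\big(e\nu/(\sqrt3\,r)\big)^r$.*
2. *If $m\ge\nu$ and $z_1,\dots,z_m$ lie in a subinterval of $[-1,1]$ of length one, then $|\mathcal B_mH(z_1,\dots,z_m)|\le5Me^{\nu^2/(2m)}$.*

*Proof.* The maximum principle, applied to $u^\nu H(u+1/u)$ on the unit disc, gives $|H(2\cos(s+it))|\le Me^{\nu|t|}$ for real $s,t$. For $|x|\le1$,

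$$|2\cos(s+it)-x|^2=(2\cos s-x\cosh t)^2+(4-x^2)\sinh^2t\ge3t^2 .$$

Hence $|H(x+z)|\le Me^{\nu|z|/\sqrt3}$ for all $z\in\mathbb C$. Cauchy's estimate on $|z|=\sqrt3\,r/\nu$ proves the first assertion.

Let $\bar z$ be the mean of the $z_i$ and $u_i=z_i-\bar z$. Then $\sum u_i=0$ and $\sum u_i^2\le m/4$, so

$$\Big|\prod_i(1+zu_i)\Big|^2=\prod_i\big(1+2u_i\operatorname{Re}z+|z|^2u_i^2\big)\le e^{m|z|^2/4}.$$

Cauchy's estimate on $|z|^2=4r/m$ yields $|e_r(\boldsymbol u)|\le(em/(4r))^{r/2}$. By uniqueness of the polar form,

$$\mathcal B_mH(\boldsymbol z)=\sum_r\frac{H^{(r)}(\bar z)}{r!}\,e_r(\boldsymbol u)\Big/\binom mr .$$

Using $\binom mr\ge(m/r)^r$ and (3), the $r$-th term has modulus at most

$$M\Big(\frac{e^2}{12}\Big)^{r/2}\Big(\frac{e\nu^2}{mr}\Big)^{r/2}\le M\,(0.79)^r\,e^{\nu^2/(2m)} .$$

Summing over $r$ completes the proof. ∎

## 4 A resolution-free estimator and its oracle inequality

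Let $n\ge128$ and $q\ge1$. Put

$$m_k:=\max\{\nu_k,\lceil\nu_k^2/q\rceil\},\qquad k_n:=\max\{k:m_k\le n/2\}.$$

Then $\nu_k^2/m_k\le q$ and $m_k\le\nu_k^2$, hence $1\le k_n\le\log_2n$ and $2^{-k_n}\le Cn^{-1/2}$. The *default choice*, which is the same for all copulas and dimensions, is

$$q=1+\tfrac15\log n .$$

A *score* is a Borel function $w:\mathbb I^d\to\mathbb R$. It only serves to arrange the observations in a row. For $d=1$ we take $w(x)=x$, and Section 5 provides a rank-based score for general $d$.

**Definition 4.1.** Sort a sample $(\boldsymbol X_1,Y_1),\dots,(\boldsymbol X_n,Y_n)$ by $w(\boldsymbol X_i)$, breaking ties at random. Let $r_1,\dots,r_n$ be the ranks of the responses in this order, extended by $r_{i+n}=r_i$, and set $z_i(y):=\mathbf 1\{r_i\le ny\}-y$. The estimator $\tilde\zeta_n$ is the projection onto $[0,1]$ of

$$3\int_0^1\sum_{k=1}^{k_n}\frac1n\sum_{i=1}^n\mathcal B_{m_k}Q_k\big(z_{i+1}(y),\dots,z_{i+m_k}(y)\big)\,dy.\tag{6}$$

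**Remark 4.2.** The integrand is piecewise polynomial, so (6) can be evaluated with polynomially many arithmetic operations. If the bands are replaced by the single polynomial $2x^2$ with $m=2$, then (6) becomes $1-3n^{-2}\sum_i|r_{i+1}-r_i|+O(1/n)$, which is Chatterjee's coefficient up to $O(1/n)$.

Let $W$ be the generalized probability integral transform of $w(\boldsymbol X)$, formed with an independent uniform randomizer. It is uniform on $\mathbb I$ (see [18]), and sorting by the corresponding $W_i$ produces the order in Definition 4.1. We regard $W$ as a point on the circle $\mathbb R/\mathbb Z$. For an arc $J$ write $\mathbb E_J$ for expectation given $W\in J$, and define

$$\Gamma_{k,y}(J):=Q_k\big(\mathbb E_Jf_y(\boldsymbol X)\big)-\mathbb E_JQ_k\big(f_y(\boldsymbol X)\big).$$

Let $J_k=(U,U+\ell_k)$ be a random arc. Here $U$ is uniform on the circle, and $\ell_k$ is independent of $U$ and distributed as the $(m_k+1)$-st smallest of $n-1$ uniform variables. In particular $\mathbb E\ell_k\le2m_k/n$. Finally, set

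$$\varepsilon_n(t):=e^{q/2}\log n\,\sqrt{t/n}.$$

For the default $q$ this equals $\sqrt{et}\,n^{-2/5}\log n$.

**Lemma 4.3.** *For $t\ge1$, with probability at least $1-4e^{-t}$,*

$$|\tilde\zeta_n-\zeta^1(A)|\le3\int_0^1\sum_{k\le k_n}\mathbb E|\Gamma_{k,y}(J_k)|\,dy+C\varepsilon_n(t).$$

*Proof.* Projecting onto $[0,1]$ cannot increase the error, so we work with (6). We call $m_k$ cyclically consecutive observations a *window*. Since $\partial_{z_1}\mathcal B_mH=m^{-1}\mathcal B_{m-1}H'$ and $(\nu_k-1)^2/(m_k-1)\le q$, Lemma 3.2 and (4) give two facts for arguments in $\{-y,1-y\}$:

- $|\mathcal B_{m_k}Q_k|\le Ce^{q/2}$.
- Changing one argument changes $\mathcal B_{m_k}Q_k$ by at most $10e^{q/2}/m_k$.

*Ranks.* Let $S$ be the expression (6) with $\mathbf 1\{r_i\le ny\}$ replaced by the indicator that the corresponding response is at most $y$. Let $G_n$ be the empirical distribution function of the responses. For each $y$ at most $n|G_n(y)-y|+1$ indicators change, and each of them occurs in $m_k$ windows of band $k$. Hence (6) differs from $S$ by at most

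$$30k_ne^{q/2}\big(\sup_y|G_n(y)-y|+1/n\big).$$

By the Dvoretzky–Kiefer–Wolfowitz inequality [14], the supremum exceeds $\sqrt{t/(2n)}$ with probability at most $2e^{-t}$.

*Concentration.* The statistic $S$ is a function of the i.i.d. pairs $(W_i,Y_i)$. Label each window by the observation preceding it. Deleting an observation removes one window of band $k$, replaces one entry in each of $m_k$ further windows, and leaves the others unchanged. The sum over the windows therefore changes by at most $Ce^{q/2}$, and the same holds for an insertion.

Replacing one pair thus changes $S$ by at most $b:=Ck_ne^{q/2}/n$. McDiarmid's inequality [15] gives $|S-\mathbb ES|\le b\sqrt{nt/2}$ with probability at least $1-2e^{-t}$.

*Expectation.* By exchangeability it suffices to consider the window following the first observation of the unsorted sample. The open arc from $W_1$ to its $(m_k+1)$-st successor is distributed as $J_k$. Given this arc $J$, the $m_k$ observations inside it, taken in random order, are i.i.d. with the conditional law given $W\in J$. So the window term has expectation $\mathbb EQ_k(\mathbb E_{J_k}f_y(\boldsymbol X))$.

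For every bounded $g=g(\boldsymbol X,W)$ and $0<\ell<1$, Fubini's theorem yields

$$\int_0^1\mathbb E_{(u,u+\ell)}\,g\;du=\mathbb Eg.\tag{7}$$

The expectation of the window term is therefore $\mathbb EQ_k(f_y(\boldsymbol X))+\mathbb E\Gamma_{k,y}(J_k)$. Summing over $k$, and using the first bound in (4) together with $2^{-k_n}\le Cn^{-1/2}$, completes the proof. ∎

A finite partition of $\mathbb I^d$ is called *admissible* if each cell is the preimage of an interval under $w$. For such a partition put

$$\mathcal E_y(\mathcal P):=\sum_{R\in\mathcal P}\Big(\mu(R)\Delta_y(R)+\sqrt{\frac{\mu(R)}{nq}}+\frac{\log q}{n}\Big).$$

Since $y\mapsto f_y$ is continuous in $L^2(\mu)$, the infimum of $\mathcal E_y(\mathcal P)$ over $\mathcal P$ is upper semicontinuous in $y$, hence measurable. We can now prove the main result.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. For every $d\ge1$, every $A\in\mathcal C^\rho$, every score $w$ and all $n\ge128$, $q\ge1$, $t\ge1$, with probability at least $1-4e^{-t}$,*

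$$|\tilde\zeta_n-\zeta^1(A)|\le C\int_0^1\inf_{\mathcal P\ \mathrm{admissible}}\mathcal E_y(\mathcal P)\,dy+C\varepsilon_n(t).\tag{8}$$

*In particular, for the default $q$,*

$$\mathbb E|\tilde\zeta_n-\zeta^1(A)|\le C\inf_{\mathcal P\ \mathrm{admissible}}\Big\{\overline\zeta(\mathcal P)-\underline\zeta(\mathcal P)+\sum_{R\in\mathcal P}\Big(\sqrt{\frac{\mu(R)}{n\log n}}+\frac{\log\log n}{n}\Big)\Big\}+C\frac{\log n}{n^{2/5}}.\tag{9}$$

*Proof.* Fix $y$ and an admissible $\mathcal P$. By Lemma 4.3 it suffices to show $\sum_k\mathbb E|\Gamma_{k,y}(J_k)|\le C\mathcal E_y(\mathcal P)$.

Each cell $R$ corresponds to an arc $I_R$ of length $\mu(R)$ with $\{\boldsymbol X\in R\}=\{W\in I_R\}$ almost surely, and these arcs partition the circle up to endpoints. Fix $R$, write $a=a_y(R)$ and $\sigma=\sigma_y(R)$, and consider the arcs $J_k$ starting in $I_R$.

*Arcs contained in $I_R$.* Subtracting an affine function from $Q_k$ does not change $\Gamma_{k,y}$. Hence (5) and Jensen's inequality give

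$$|\Gamma_{k,y}(J)|\le C\min\{2^k,2^{-k}/a^2\}\;\mathbb E_J(f_y(\boldsymbol X)-a)^2 .$$

We also have $|\Gamma_{k,y}|\le C2^{-k}$ by (4). Applying (7) to $g=(f_y(\boldsymbol X)-a)^2\mathbf 1_R(\boldsymbol X)$ we get

$$\mathbb E\big[|\Gamma_{k,y}(J_k)|;\,J_k\subseteq I_R\big]\le C\mu(R)\min\{2^{-k},\,2^k\sigma^2,\,2^{-k}\sigma^2/a^2\}.$$

Apply (3) once to the first two and once to the last two terms of the minimum. This shows that the sum over $k$ is at most $C\mu(R)\min\{\sigma,\sigma^2/|a|\}$, which by (1) is at most $C\mu(R)\Delta_y(R)$.

*Arcs leaving $I_R$.* Given $\ell_k$, their starting points have measure at most $\min\{\ell_k,\mu(R)\}$. They therefore contribute at most

$$C2^{-k}\min\{m_k/n,\mu(R)\}.$$

At most $\log_2q$ indices fulfill $\nu_k\le q$. For these $m_k=\nu_k$, and each contributes at most $C/n$. For the other indices $m_k\le2\nu_k^2/q$, so by (3) their total contribution is at most

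$$C\sum_k\min\Big\{\frac{2^k}{nq},\,2^{-k}\mu(R)\Big\}\le C\sqrt{\frac{\mu(R)}{nq}} .$$

Summing over $R$ proves (8). Using the same partition for all $y$ and integrating the tail bound yields (9). ∎

The leading terms of (9) are those of (2) with $n\log n$ in place of $n$. In (8) the competing partition may even change with $y$.

**Example 4.5.** Let $d=1$ and suppose that $K_A(x,\cdot)$ is constant on each of $M$ unknown intervals partitioning $\mathbb I$, where $n^{1/4}\le M\le n/\log^2n$. Then (9) gives the error $C\sqrt{M/(n\log n)}$. By Lemma 7.1 below, no estimator achieves a smaller order even when the intervals are known and of equal length.

## 5 Adaptive checkerboards and strong consistency

To obtain a rank-based score for general $d$ we split a sample of size $2n$ into two halves. The first half defines $w$, and (6) is computed from the second.

For $0\le l\le\log_2n$ cut each coordinate axis at the order statistics of the first half with indices $\lfloor in2^{-l}\rfloor$, $0<i<2^l$. Products of the resulting half-open intervals are the *cells of level $l$*. These grids are nested, so the cells form a tree in which each inner node has $2^d$ children. Number the finest cells in depth-first order, and let $w(\boldsymbol x)$ be the number of the cell containing $\boldsymbol x$.

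An *adaptive checkerboard* is a partition of $\mathbb I^d$ into such cells, of arbitrary and possibly different levels. Every adaptive checkerboard is admissible, so conditionally on the first half Theorem 4.4 holds with the infimum over all of them. The estimator is invariant under strictly increasing transformations of the coordinates. In this section and the next, $\tilde\zeta_n$ uses this score.

Let $\Omega_n$ be the event that, for all $l$ with $2^l\le n/\log^2n$, all intervals of level $l$ have length between $2^{-l-1}$ and $2^{1-l}$. For $l\geq1$ each length is distributed as the $j$-th smallest of $n$ uniform variables, where $|j-n2^{-l}|\le2$. By Chernoff's bound for the binomial distribution it falls outside this range with probability at most $Ce^{-c\log^2n}$. There are fewer than $2dn$ intervals, hence

$$\mathbb P(\Omega_n^c)\le Cd\,n^{-2}.\tag{10}$$

**Corollary 5.1.** *For the default $q$ and every $A\in\mathcal C^\rho$ we have $\tilde\zeta_n\to\zeta^1(A)$ with probability one.*

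*Proof.* Fix $\varepsilon>0$ and choose a continuous function on $\mathbb I^\rho$ within distance $\varepsilon$ of $(\boldsymbol x,y)\mapsto f_y(\boldsymbol x)$ in $L^2(\mu\otimes dy)$. Choose $l$ such that this function oscillates by at most $\varepsilon$ on boxes with sides at most $2^{1-l}$. For large $n$, on $\Omega_n$, the grid $\mathcal P$ of level $l$ fulfills

$$\int_0^1\sum_{R\in\mathcal P}\mu(R)\Delta_y(R)\,dy\le\Big(\int_0^1\sum_{R\in\mathcal P}\mu(R)\sigma_y(R)^2\,dy\Big)^{1/2}\le2\varepsilon .$$

For this grid and $t=2\log n$ all other terms in (8) tend to zero. The assertion follows from (10) and the Borel–Cantelli lemma. ∎

By a *grid of mesh $h$* we mean a product of partitions into intervals of length at most $h$.

**Corollary 5.2.** *Let $0<\beta<2$ and $1\le d_0\le d$. Suppose that for every $h\in(0,1]$*

1. *each grid $\mathcal P$ of mesh $h$ fulfills $\overline\zeta(\mathcal P)-\underline\zeta(\mathcal P)\le Lh^\beta$, and*
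2. *the support of $\mu$ can be covered by $Lh^{-d_0}$ cubes of side $h$.*

*Then, for the default $q$, we have $\mathbb E|\tilde\zeta_n-\zeta^1(A)|=O\big((n\log n)^{-\beta/(2\beta+d_0)}\big)$.*

*Proof.* Choose $2^l\asymp(n\log n)^{1/(2\beta+d_0)}$, which is at most $n/\log^2n$ for large $n$. On $\Omega_n$ the number $M$ of cells of level $l$ with positive mass is $O(2^{ld_0})$, and $\sum_R\sqrt{\mu(R)}\le\sqrt M$. So the two leading terms in (9) have the asserted order. The other terms are negligible, since $M$ is polynomially smaller than $n$ and $\beta/(2\beta+d_0)<2/5$. By (10), so is the contribution of $\Omega_n^c$. ∎

**Example 5.3.** Condition 2 always holds with $d_0=d$. Condition 1 holds if the functions $f_y$ are uniformly $\beta$-Hölder. It also holds if $Y$ is a $\beta$-Hölder function of $\boldsymbol X$, because then $\sigma_y(R)=0$ for all $y$ outside an interval of length $O(h^\beta)$.

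For $d=1$ suppose, as in [1], that $\int_0^1|f_y(x)-f_y(x')|\,dy\le L|x-x'|$. Take finitely many i.i.d. uniform points in an interval $R$. The range of $f_y$ over these points is at most the sum of its absolute increments between consecutive points, whose integral over $y$ is at most $L\mu(R)$. Letting the number of points grow gives $\int_0^1\sigma_y(R)\,dy\le L\mu(R)$. Hence the rate is $(n\log n)^{-1/3}$.

## 6 Monotone dependence

Call $A$ *monotone* if $Y$ is stochastically increasing in $\boldsymbol X$, that is, if for some version of $K_A$ every $f_y$ is non-increasing in each coordinate. A set $B$ is an *upper set* if $\boldsymbol x\in B$ and $\boldsymbol x\le\boldsymbol x'$ imply $\boldsymbol x'\in B$.

Monotonicity alone may carry no information: if $X_2=1-X_1$, then every kernel depending only on $X_1$ has a monotone version. We exclude such predictors as follows.

**Definition 6.1.** The law $\mu$ is *$\kappa$-regular* if for all Borel upper sets $B\subseteq\mathbb R^d$ and all $h>0$

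$$\mathbb P\big(\boldsymbol X+(h,\dots,h)\in B\big)-\mathbb P(\boldsymbol X\in B)\le\kappa h .$$

**Lemma 6.2.** *If $\mu$ has a density bounded by $M$, it is $dM$-regular. If, for each $j$, the conditional law of the other coordinates given $X_j=u$ is stochastically increasing in $u$, then $\mu$ is $d$-regular.*

The second condition is the positive regression dependence of [2]. It covers all Gaussian copulas with non-negative correlations, singular ones included.

*Proof.* Translates of upper sets are upper sets, so we may shift one coordinate at a time. The points entering $B$ when coordinate $j$ is increased by $h$ meet each line in that direction in an interval of length at most $h$. This proves the first assertion.

For the second, let $\pi(u,\cdot)$ be the conditional law and $B_u$ the section of $B$ at $x_j=u$. For $h\le1$ the shifted vector lies in $B$ with probability

$$\int_0^1\pi(u,B_{u+h})\,du\le h+\int_0^{1-h}\pi(u+h,B_{u+h})\,du\le h+\mathbb P(\boldsymbol X\in B).$$

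The case $h>1$ is trivial. ∎

Call a cell *mixed* for an upper set $B$ if it meets both $B$ and its complement. A grid with $N$ intervals per axis has at most $dN^{d-1}$ diagonals of cells in direction $(1,\dots,1)$. If a cell meets $B$, all later cells on its diagonal lie in $B$. Hence

$$\text{at most } dN^{d-1}\text{ cells are mixed.}\tag{11}$$

**Theorem 6.3.** *Let $d\ge2$, let $A$ be monotone and let $\mu$ be $\kappa$-regular. For $q,t\ge1$, with probability at least $1-4e^{-t}-Cd\,n^{-2}$,*

$$|\tilde\zeta_n-\zeta^1(A)|\le C_d(1+\kappa)\big(n^{-1/d}+\varepsilon_n(t)\big).$$

*In particular, the mean absolute error is $O(n^{-1/d})$ for $d\ge3$ and the default $q$, and it is $O(n^{-1/2}\log n)$ for $d=2$ and $q=1$.*

*Proof.* Condition on the first half of the sample and assume $\Omega_n$. Say that $B$ *cuts* an arc $J$ if $0<\mathbb P(\boldsymbol X\in B\mid W\in J)<1$. The modulus of $\Gamma_{k,y}(J)$ is at most the variation of $Q_k$ between the essential infimum and supremum of $f_y(\boldsymbol X)$ given $W\in J$. Thus

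$$|\Gamma_{k,y}(J)|\le\int_{-1}^1|Q_k'(s)|\,\mathbf 1\big\{\{f_y<s\}\text{ cuts }J\big\}\,ds,\tag{12}$$

and each $\{f_y<s\}$ is an upper subset of $\mathbb I^d$.

Fix such a set $B$ and choose $l$ with $2^l\le(n/m_k)^{1/d}<2^{l+1}$. Then $2^l\le\sqrt{n/8}\le n/\log^2n$. Starting from $\mathbb I^d$, subdivide all mixed cells until level $l$ is reached. By (11) this yields an adaptive checkerboard with at most $C_d2^{l(d-1)}$ cells.

Extend $B$ to an upper subset of $\mathbb R^d$ by taking its preimage under the coordinatewise projection onto $\mathbb I^d$, and put $h=2^{1-l}$. Each point $\boldsymbol x$ of a mixed cell of level $l$ fulfills $\boldsymbol x+(h,\dots,h)\in B$ and $\boldsymbol x-(h,\dots,h)\notin B$. These cells therefore have total mass at most $2\kappa h$.

If $B$ cuts $J_k$, then $J_k$ starts in the arc of a mixed cell or leaves the arc of the cell in which it starts. Consequently

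$$\mathbb P(B\text{ cuts }J_k)\le2\kappa h+C_d2^{l(d-1)}\,\mathbb E\ell_k\le C_d(1+\kappa)(m_k/n)^{1/d}.$$

Combining this with (12), (4) and $m_k\le\nu_k^2$ gives

$$\sum_{k\le k_n}\mathbb E|\Gamma_{k,y}(J_k)|\le C_d(1+\kappa)\,n^{-1/d}\sum_{k\le k_n}2^{-k(1-2/d)} .$$

For $d\ge3$ the last sum is bounded. For $d=2$ it equals $k_n$, and $k_nn^{-1/2}\le C\varepsilon_n(t)$. Lemma 4.3 and (10) complete the proof. ∎

**Remark 6.4.** The directions of monotonicity need not be known: the proof is unchanged if the assumptions hold after some $X_j$ are replaced by $1-X_j$. Given a bound on $\kappa$, the theorem also provides shrinking two-sided confidence intervals which are valid uniformly over the class. In the unrestricted model, Bücher and Dette [3] ruled out such intervals for Chatterjee's coefficient.

## 7 Lower bounds and the exact rate for monotone linkages

For $\mathcal A\subseteq\mathcal C^\rho$ define the minimax risk

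$$\mathfrak R_n(\mathcal A):=\inf_{\hat\zeta}\sup_{A\in\mathcal A}\mathbb E|\hat\zeta-\zeta^1(A)|.$$

The infimum runs over all estimators based on $n$ observations from $A$ itself, so the marginals are known. Lower bounds therefore apply to rank estimators as well.

For $g:\mathbb I^d\to[-1,1]$ with $\int g=0$ let $A_g$ be the linkage with density $1+g(\boldsymbol x)\operatorname{sgn}(y-\frac12)$. Then $f_y=-g\min\{y,1-y\}$ and $\zeta^1(A_g)=\frac34\int|g|$. If $g$ is non-decreasing, $A_g$ is monotone.

The next lemma uses the moment matching method of [13, 4] and is proved in Appendix A.

**Lemma 7.1.** *In the equidistant grid with $N^d\le n/\log n$ cells fix $M\ge\log^3n$ disjoint pairs of cells. Outside these pairs fix a $[-1,1]$-valued function with integral zero. Let $\mathcal A$ consist of all $A_g$ where $g$ extends this function by constants $\theta_j$ and $-\theta_j$ on the two cells of the $j$-th pair, with $\theta_j\in[-1,1]$. Then, for all sufficiently large $n$,*

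$$\mathfrak R_n(\mathcal A)\ge cM\sqrt{\frac{N^{-d}}{n\log n}} .$$

**Theorem 7.2.** *Let $N$ be a power of two with $n^{1/4}\le N^d\le n/\log^2n$, and let $\mathcal S_N$ be the family of linkages which are checkerboard copulas of resolution $N$. Then, for large $n$,*

$$\mathfrak R_n(\mathcal S_N)\asymp\sqrt{\frac{N^d}{n\log n}} .$$

*Consequently no estimator fulfills (9) for all copulas and scores with $n\log n$ replaced by a sequence of larger order.*

*Proof.* The lower bound is Lemma 7.1 with $M=N^d/2$. For the upper bound use the score of Section 5 with the deterministic cut points $i2^{-l}$, which does not depend on $N$. The grid of resolution $N$ is admissible and its upper and lower sums coincide, so (9) gives the claimed order. The terms $N^d\log\log n/n$ and $n^{-2/5}\log n$ are of smaller order, which also proves the last assertion. ∎

**Theorem 7.3.** *Let $d\ge3$ and let $\mathcal M$ be the family of all monotone linkages in $\mathcal C^\rho$. Then, for large $n$,*

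$$c_d\,n^{-1/d}(\log n)^{-1+1/d}\le\mathfrak R_n(\mathcal M)\le C_d\,n^{-1/d}(\log n)^{-1+1/d}.$$

*Proof. Lower bound.* Let $N$ be the largest odd integer with $N^d\le n/\log n$, and index the cells by $\boldsymbol i\in\{1,\dots,N\}^d$. Among the layers on which $\sum_ji_j$ is constant, the central one, $\sum_ji_j=d(N+1)/2$, is the largest. It thus contains at least $N^{d-1}/d$ cells. Reflection in the centre of the cube pairs all of them except the central cell.

Put $g=1$ above this layer, $g=-1$ below it and $g=0$ on the central cell. Points in distinct cells of the layer are incomparable, so $g$ is non-decreasing for every choice of the $\theta_j$. Lemma 7.1 gives the bound $c_dN^{d/2-1}/\sqrt{n\log n}$, which has the asserted order.

*Upper bound.* We keep the bands $Q_k$. Since $\mu$ is now known, bands of low degree can be estimated on cells containing far fewer than one observation on average.

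Use a Poisson number of observations with mean $n/2$, return $0$ if this number exceeds $n$, and project the final estimate onto $[0,1]$. The exceptional event has exponentially small probability, so it suffices to analyze a Poisson sample. The randomization can be removed by averaging over it.

Put $p=\frac1{10}\log n$ and assume $p\geq1$. For all $k$ with $\nu_k^2\le n/2$ define

$$\tilde m_k:=\begin{cases}\nu_k^2/p,&\nu_k\ge p,\\ \nu_ke^{-p/\nu_k},&\nu_k<p,\end{cases}\qquad N_k:=\Big\lfloor\Big(\frac n{2\tilde m_k}\Big)^{1/d}\Big\rfloor .$$

Fix $k$ and $y$. Each cell $R$ of the equidistant grid of resolution $N_k$ contains on average $m:=nN_k^{-d}/2\ge\tilde m_k$ observations. Set

$$G_R(s):=\prod_{\boldsymbol X_i\in R}\Big(1+\frac sm\big(\mathbf 1\{Y_i\le y\}-y\big)\Big),\qquad S_k(y):=N_k^{-d}\sum_RQ_k\Big(\frac d{ds}\Big)G_R(s)\Big|_{s=0}.$$

The estimator is $3\int_0^1\sum_kS_k(y)\,dy$. By (4) the omitted bands contribute $O(n^{-1/2})$.

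Write $a=a_y(R)$. The Poisson product formula gives

$$\mathbb EG_R(s)=e^{as},\qquad\mathbb E\,G_R(s)G_R(t)=e^{a(s+t)+\tau st}\quad\text{for some }0\le\tau\le1/m .$$

Comparing coefficients, the term of cell $R$ has mean $Q_k(a)$ and variance $\sum_{r\ge1}Q_k^{(r)}(a)^2\tau^r/r!$. The cells are independent. Lemma 3.2(1), applied to $Q_k'$, together with $r!\le r^r$ and $e^2/3\le e$, therefore yields

$$\operatorname{Var}S_k(y)\le\frac8n\sum_{r=0}^{\nu_k-1}\Big(\frac{e\nu_k^2}{\tilde m_kr}\Big)^r .$$

If $\nu_k\ge p$, the $r$-th term is $(ep/r)^r\le2^{-r}e^{2p}$ by (3). If $\nu_k<p$, it is $(e\nu_k/r)^re^{pr/\nu_k}\le e^{2p}$, and there are fewer than $p$ terms. In both cases $\operatorname{Var}S_k(y)\le16pe^{2p}/n$. The total stochastic error is thus $O(n^{-2/5}\log^{3/2}n)$, which is negligible for $d\ge3$.

Finally, the argument for (12), with cells in place of arcs, together with (11) and (4) gives

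$$\big|\mathbb ES_k(y)-\mathbb EQ_k(f_y(\boldsymbol X))\big|\le\frac{Cd\,2^{-k}}{N_k}\le C_d\,\nu_k^{-1}(\tilde m_k/n)^{1/d}.$$

The sum of these bounds is at most

$$C_d\,n^{-1/d}p^{-1+1/d}\Big(\sum_{\nu_k\ge p}(p/\nu_k)^{1-2/d}+\sum_{\nu_k<p}(p/\nu_k)^{1-1/d}e^{-p/(d\nu_k)}\Big).$$

Both sums are bounded by $C_d$, since the $\nu_k$ are powers of two and $d\ge3$. This completes the proof. ∎

## 8 Concluding remarks

The estimator $\tilde\zeta_n$ fulfills (R), (U) and (F), and it fulfills (O) in the sense of (9). So the choice of resolution raised in [8] can be avoided altogether, with a logarithmic gain in sample size which is best possible.

The results have four limitations.

- The benchmark (2) is an error *bound*. Its approximation term $\overline\zeta-\underline\zeta$ may exceed the true bias $\zeta^1-\underline\zeta$, and a particular checkerboard may be more accurate at a particular copula.
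- For the default $q$, the remainder in (9) prevents the bound from giving rates faster than $n^{-2/5}\log n$. A smaller $q$ reduces both the remainder and the gain.
- On monotone linkages with $d\geq3$, our bound for $\tilde\zeta_n$ exceeds the minimax rate by the factor $(\log n)^{1-1/d}$. The exact rate is attained by a second estimator which uses the known law of the predictors. We do not know the exact rate for general $\kappa$-regular predictors.
- The constants have not been optimized, and we make no claim about performance in small samples.

## Appendix A. Additional proofs

*Proof of Lemma 3.1.* Let $l=2^k-1$ and let $T_l$ be the Chebyshev polynomial of degree $l$. As $l$ is odd, $T_l(x/2)/x$ is a polynomial, and $|T_l(x/2)|=|\sin(l\arcsin(x/2))|$ on $[-2,2]$. So $|T_l(x/2)/x|$ is at most $\min\{l/2,1/|x|\}$ on $[-2,2]$, and at least $l/\pi$ for $|x|\le2/l$.

Let $Z_k$ have the Jackson-type density $\varphi_k$ on $[-2,2]$ proportional to $(T_l(x/2)/x)^4$. With $b=2^{-k}$ the preceding bounds give

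$$\varphi_k(x)\le C\min\{b^{-1},b^3x^{-4}\}\le C\min\{b^{-1},bx^{-2}\},\qquad\mathbb E|Z_k|\le Cb .$$

Put $P_k(x)=\mathbb E|x-Z_k|$ on $[-2,2]$. Then $P_k''=2\varphi_k$, so $P_k$ is a polynomial of degree $4l-2\le\nu_k$. Since $P_k'(x)=\mathbb E\operatorname{sgn}(x-Z_k)$, we have $|P_k'|\le1$ and

$$\big|P_k(x)-|x|\big|\le\mathbb E|Z_k|,\qquad|P_k'(x)-\operatorname{sgn}x|\le2\,\mathbb P(|Z_k|\ge|x|).$$

Set $P_0=0$ and $Q_k=P_k-P_{k-1}$. For $k\ge2$ these bounds and Markov's inequality imply (4), as well as

$$|Q_k'(x)|\le Cb/|x|,\qquad|Q_k''(x)|\le C\min\{b^{-1},bx^{-2}\}.$$

For $k=1$ the same statements hold after enlarging $C$.

Taylor's formula gives (5) with the factor $b^{-1}$. If $|x-a|\le|a|/2$, it also gives (5) with the factor $b/a^2$. If $|x-a|>|a|/2>0$, the left-hand side of (5) is at most $Cb+Cb|x-a|/|a|\le Cb(x-a)^2/a^2$. ∎

*Proof of Lemma 7.1.* We use the following consequence of Bernstein's theorem on the approximation of $|x|$, see [4, Lemma 1]. For every even $s\geq2$ there are two probability measures on $[-1,1]$ whose moments agree up to order $s$ and whose first absolute moments differ by at least $c/s$.

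Take $s=2\lceil3\log n\rceil$ and scale both measures by $\alpha:=\sqrt{N^d\log n/(2n)}\le1$. Drawing the $\theta_j$ independently from one or the other gives two priors on $\mathcal A$.

Condition on the predictors, whose law does not depend on the $\theta_j$, and let $n_j$ be the number of them in the $j$-th pair. The likelihood depends on $\theta_j$ only through the factor $\prod_{i\le n_j}(1+\theta_j\epsilon_i)$, where $\epsilon_i=\pm\operatorname{sgn}(Y_i-\frac12)$ according to the cell.

Expand this product and apply Cauchy–Schwarz and Parseval on $\{-1,1\}^{n_j}$. The terms of degree at most $s$ agree under the two priors, so the two mixtures for this pair have total variation distance at most $\big(\sum_{r>s}\binom{n_j}r\alpha^{2r}\big)^{1/2}$. Moreover $\mathbb E\binom{n_j}r\le(2nN^{-d})^r/r!$. The pairs are conditionally independent, so by Jensen's inequality the two mixture laws of the whole sample have total variation distance at most

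$$M\Big(\sum_{r>s}\frac{(\log n)^r}{r!}\Big)^{1/2}\le M2^{-s/2}\le\frac1n .$$

On the other hand, $\zeta^1(A_g)$ equals a constant plus $\frac32N^{-d}\sum_j|\theta_j|$. Its two prior means differ by some

$$\eta\ge cM\alpha N^{-d}/s\ge cM\sqrt{N^{-d}/(n\log n)} .$$

Its prior standard deviations are at most $\frac32\alpha N^{-d}\sqrt M$, which is $o(\eta)$ because $M\ge\log^3n$.

Suppose an estimator had mean absolute error at most $\eta/32$ throughout $\mathcal A$. By the inequalities of Markov and Chebyshev, comparing it with the midpoint of the two prior means would distinguish the mixtures with total error probability at most $\frac14+o(1)$. For large $n$ this contradicts the bound on the total variation distance. ∎
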